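# Language identification with superset queries: Angluin's original model is Π¹₁-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic goal in learning theory is to describe the learnable classes of a model by a structural condition. For superset queries, Lange and Zilles achieved this under the assumption that the learner may ask extra queries, i.e., queries for languages outside the target class. The learnable indexable classes are then the conservatively inferable ones.

We show that no comparable description exists for Angluin's original model, where all queries belong to the target class and counterexamples are chosen adversarially. Learnability in this model is $\Pi^1_1$-complete, so no arithmetical condition captures it. Hardness persists when extra queries are admitted but bounded by a constant or an ordinal counter independent of the target. In the original model, hardness holds already for families of regular languages given by a two-tape finite automaton. If the automaton is synchronous, the problem becomes decidable.

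In addition, counting counterexamples yields a strict hierarchy through all recursive ordinals, and this hierarchy does not exhaust the original model. The need for extra queries also arises for natural classes, such as the zero-reversible languages.

## 1 Introduction

In Angluin's model of learning with superset queries [3], a learner names languages and is told whether they contain the target language. A negative answer comes with a counterexample. After finitely many queries the learner has to name the target.

Lange and Zilles [15] compared this model with Gold-style learning for indexable classes of recursive languages. They observed that a subclass of a learnable class may fail to be learnable, because queries have to come from the class. They therefore admitted extra queries, and proved that the resulting model equals conservative inference from text. With extra queries, counterexamples are of no use. In the original model they do help, and [15] places that model strictly between learning without counterexamples and conservative inference.

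Later work matched further Gold-style models with query models by enlarging the space of admissible queries, see [16, 11]. To our knowledge, the original model with counterexamples has remained without a characterization. Its lack of closure under subclasses does not rule one out, since a tell-tale condition, for instance, could refer to the languages available as queries.

We prove a lower bound on the logical complexity of every such characterization. The original model is $\Pi^1_1$-complete, and so is its dual for subset queries. All other models compared in [15] are arithmetical, as are the criteria for r.e. families whose complexity was determined by Beros [4]. The lower bound comes with a wide gap: it is $\Pi^1_1$-hard to tell classes that need no extra query from conservatively inferable classes for which no ordinal bounds the number of extra queries (Theorems 6 and 7). Intuitively, a text has to reveal each word of the target eventually, whereas a teacher may withhold a word as long as some other counterexample is available.

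Next we ask how simple the hard families can be. Automatic families, which are given by synchronous two-tape automata, have been studied as learning targets by Jain, Luo, and Stephan [13] and, with queries, by Jain, Martin, and Stephan [14]. We show that learnability in the original model is decidable for them. If the two heads may move independently, it is again $\Pi^1_1$-complete (Theorem 8).

We also refine the separation in [15] between learning with and without counterexamples. Ordinal counters go back to Freivalds and Smith [7], and finite bounds on counterexamples for learners that also see a text were studied by Jain and Kinber [10]. In the original model, each recursive ordinal gives a new level, and some learnable classes lie above all levels (Theorem 9).

Our constructions are guided by a combinatorial criterion, which has two further consequences. For learners that need not be computable, learnability of all subclasses amounts to a local form of Wright's finite elasticity (Theorem 4). Moreover, the superset query models of [15] are separated by natural classes. For a finitely generated linear group with decidable subgroup membership, the finitely generated subgroups are learnable in the original model iff the group is virtually solvable (Theorem 5).

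## 2 Notions and Notations

For recursion theory we refer to [19]. Let $\Sigma\supseteq\{a,b\}$ be a finite alphabet. The symbol $\subset$ denotes proper inclusion, and classes of languages are non-empty. An *indexing* of a class $\mathcal C$ is an enumeration $(L_i)_{i\in\mathbb N}$ of exactly its members for which "$w\in L_i$" is decidable. A class is *indexable* if it has an indexing. A *tell-tale* for $L\in\mathcal C$ is a finite set $D\subseteq L$ such that no $L'\in\mathcal C$ satisfies $D\subseteq L'\subset L$, see [1].

Let $L\in\mathcal C$ be the target. A *superset query* for a language $Q$ is answered 'yes' if $L\subseteq Q$. Otherwise it is answered 'no', together with a counterexample from $L\setminus Q$. For a *restricted* query the counterexample is omitted. The query is an *extra query* if $Q\notin\mathcal C$. A learner *learns* $\mathcal C$ if, for every target in $\mathcal C$ and every choice of counterexamples, it halts with a correct hypothesis.

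We use the following collections of indexable classes from [15].

- *SupQ*: a computable learner succeeds, with queries and hypotheses taken from some indexing of $\mathcal C$.
- *xSupQ*: the same, but with an indexing of some superclass of $\mathcal C$.
- *resSupQ*, *xresSupQ*: the corresponding types with restricted queries.
- *ConsvTxt*: a computable learner identifies each member in the limit from every enumeration of it, using an indexing of a superclass, and abandons a hypothesis only after seeing a word outside it.

The types for subset queries, such as *SubQ*, are defined dually. We write $\mathit{SupQ}^\circ$ and $\mathit{resSupQ}^\circ$ for the countable classes learnable without extra queries by a learner that need not be computable.

**Proposition 1** ([15])
*(a) $\mathit{resSupQ}\subset \mathit{SupQ}\subset \mathit{xSupQ}=\mathit{xresSupQ}=\mathit{ConsvTxt}$.*
*(b) $\mathcal C\in \mathit{SupQ}$ iff $\{\Sigma^*\setminus L\mid L\in\mathcal C\}\in \mathit{SubQ}$.*

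A *scenario* of a learner is a finite or infinite sequence of its queries together with answers. It is *truthful* for $L$ if all answers are legal for the target $L$. It is *admissible* if each finite initial part is truthful for some member of $\mathcal C$. Two simple facts will be used throughout.

- A successful learner cannot halt after a scenario that is truthful for two distinct members of $\mathcal C$.
- If a scenario with unrestricted queries is truthful for $L$, it is truthful for every $L'\subseteq L$ that contains its counterexamples.

A learner is *frugal* if none of its admissible scenarios contains infinitely many extra queries. This includes all learners with a constant bound on the number of extra queries. It also includes all learners that start with a fixed ordinal and lower it at each extra query. Let *fxSupQ* consist of the classes in *xSupQ* that have a frugal computable learner.

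The *index set* of a learning type is the set of all programs that compute an indexing of a class of this type. We call a type arithmetical, $\Pi^1_1$-hard, or $\Pi^1_1$-complete if its index set is.

A *tree* is a non-empty set $T\subseteq\mathbb N^*$ closed under prefixes. The prefix order is written $\preceq$, and $\varepsilon$ is the empty sequence. A tree is *well-founded* if it has no infinite path.

**Proposition 2** (see [19, Chapter 16]) *There is a uniformly recursive sequence $(T_e)_{e\in\mathbb N}$ of trees such that $\{e\mid T_e\text{ is well-founded}\}$ is $\Pi^1_1$-complete.*

## 3 Structural results

A teacher can stall the learner as long as the counterexamples contain no tell-tale. Accordingly, we call a set $X\subseteq L$ *inconclusive* for $L\in\mathcal C$ if each finite subset of $X$ is contained in some $L'\in\mathcal C$ with $L'\subset L$. A language $Q$ *traps* such a set $X$ if $X\subseteq Q$ and $L\not\subseteq Q$. A query for $Q$ then forces a counterexample outside $X$. Consider the condition

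> $(*)$ For each $L\in\mathcal C$, every inconclusive set for $L$ is trapped by a member of $\mathcal C$.

The necessity of $(*)$ abstracts the adversary in the proof of [15, Theorem 7]. Part (c) below is included for comparison only; finite covering conditions of this kind occur in [14].

**Theorem 3** *Let $\mathcal C$ be a countable class.*

*(a) $\mathcal C\in \mathit{SupQ}^\circ$ iff $(*)$ holds.*

*(b) Suppose $\mathcal C$ has an indexing for which "$D$ is a tell-tale for $L_i$" is decidable. Then $\mathcal C\in \mathit{SupQ}$ iff $(*)$ holds.*

*(c) $\mathcal C\in \mathit{resSupQ}^\circ$ iff for each $L\in\mathcal C$ there are finitely many members of $\mathcal C$, none containing $L$, such that each $L'\in\mathcal C$ with $L'\subset L$ is contained in one of them.*

*Proof.* (a), (b) First, let $X$ be inconclusive for $L$ and not trapped by any member of $\mathcal C$. Then a teacher for $L$ can take all counterexamples from $X$. When the learner halts, the counterexamples lie in some $L'\in\mathcal C$ with $L'\subset L$. The scenario is truthful for both $L$ and $L'$, so the learner fails.

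Second, assume $(*)$ and let $(L_i)_{i\in\mathbb N}$ enumerate $\mathcal C$. The learner queries $L_0,L_1,\dots$ in turn. It halts with $i$ as soon as $L_i$ has been answered 'yes' and the set $D$ of counterexamples received so far is a tell-tale for $L_i$. The target $L$ then satisfies $D\subseteq L\subseteq L_i$, so $L=L_i$.

Suppose the learner never halts, and let $X$ be the set of all counterexamples. Every member of $\mathcal C$ that does not contain $L$ misses a word of $X$. By $(*)$, $X$ is not inconclusive, so it contains a tell-tale for $L$. As $L$ itself is queried at some point, the learner halts after all. Under the assumption in (b), this learner is computable.

(c) Given a learner, take the queries answered 'no' for the target $L$. Each $L'\in\mathcal C$ with $L'\subset L$ must change some answer, so it is contained in one of these queries. Conversely, query all members of $\mathcal C$ in turn. Halt with $L$ once $L$ has been answered 'yes' and its finitely many associated languages have been answered 'no'. □

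Theorem 3 tells us when the drawback noted in [15] is absent. A class has *infinite elasticity* if there are words $w_0,w_1,\dots$ and members $L_0,L_1,\dots$ such that $\{w_0,\dots,w_{n-1}\}\subseteq L_n$ and $w_n\notin L_n$ for all $n$. Otherwise it has *finite elasticity*. This notion was introduced as a sufficient condition for learning from text [22, 18].

**Theorem 4** *Let $\mathcal C$ be countable. All subclasses of $\mathcal C$ belong to $\mathit{SupQ}^\circ$ iff, for each $L\in\mathcal C$, the class $\{L'\in\mathcal C\mid L'\subseteq L\}$ has finite elasticity.*

*Proof.* Let $(w_n)$ and $(L_n)$ witness infinite elasticity below $L$. In the subclass $\{L,L_0,L_1,\dots\}$, the set $\{w_0,w_1,\dots\}$ is inconclusive for $L$ and is not trapped.

Conversely, suppose that in some subclass a set $X$ is inconclusive for $L$ and is not trapped. Given $w_0,\dots,w_{n-1}\in X$, choose a member $L_n\subset L$ of the subclass that contains these words. Since $L_n$ does not trap $X$, there is some $w_n\in X\setminus L_n$. This yields infinite elasticity below $L$. □

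The separating classes in [15] are designed for their purpose. Condition $(*)$ provides natural ones.

A language is *zero-reversible* if it is accepted by a partial deterministic finite automaton with at most one accepting state in which each letter acts injectively [2].

For the second example, let $G$ be a group and let $\pi:\Sigma^*\to G$ be a surjective monoid homomorphism, with $\Sigma$ chosen large enough. Let $\mathcal C_G$ consist of the languages $\pi^{-1}(H)$ for the finitely generated subgroups $H$ of $G$. For learning algebraic substructures from text, see [20]. We use two published results on finitely generated linear groups.

- If such a group is virtually solvable, all its maximal subgroups have finite index. Otherwise it has uncountably many maximal subgroups (Margulis and Soifer [17]; see [8, Theorem 1.2 and Section 1.4]).
- If such a group is infinite, it has an element of infinite order (Schur's theorem, see [21]).

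**Theorem 5** *(a) The class of zero-reversible languages belongs to $\mathit{xSupQ}\setminus \mathit{SupQ}^\circ$.*

*(b) Let $G$ be a finitely generated linear group in which membership in finitely generated subgroups is uniformly decidable. Then $\mathcal C_G\in \mathit{xSupQ}$. Moreover, $\mathcal C_G\in \mathit{SupQ}$ iff $G$ is virtually solvable, and $\mathcal C_G\in \mathit{resSupQ}$ iff $G$ is finite.*

*Proof.* (a) Angluin's learner [2] conjectures the least zero-reversible language containing the data. So the class is in $\mathit{ConsvTxt}=\mathit{xSupQ}$.

Let the letters act on $\mathbb N$ by the permutations
$$a=(2\;3)(4\;5)(6\;7)\cdots,\qquad b=(0\;1\;2)(3\;4)(5\;6)\cdots,$$
with all other letters acting trivially. Let $X$ be the set of words leading from $0$ to $0$. Each finite subset of $X$ is accepted by a finite part of this automaton, and no such part accepts $b$. Hence $X$ is inconclusive for $\Sigma^*$.

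Let a zero-reversible automaton accept a superset of $X$. Every word is a prefix of a word in $X$, so the letters permute the reachable states. The empty word lies in $X$, so the initial state $q$ is the accepting state, and every word of $X$ fixes $q$.

Choose $N\ge3$ such that $(ab)^N$ and $(b^5a)^N$ act trivially on the reachable states. On $\mathbb N$, the word $(ab)^N$ takes $0$ to $2N-2$, which is fixed by $b^2$, and $b^5a$ is inverse to $ab$. Thus $(ab)^Nb^2(b^5a)^N\in X$, and so $b^2$ fixes $q$. Since $b^3$ and all letters other than $b$ lie in $X$, every letter fixes $q$. The automaton therefore accepts $\Sigma^*$. So $X$ is not trapped, and $(*)$ fails.

(b) Identify $H$ with $\pi^{-1}(H)$, and index subgroups by finite generating sets. Conjecturing the subgroup generated by the data shows $\mathcal C_G\in \mathit{ConsvTxt}$. The tell-tales for $H$ are its finite generating sets, so Theorem 3(b) applies. A subset of $H$ is inconclusive iff it does not generate $H$. As $H$ is finitely generated, this holds iff the subset lies in a maximal subgroup of $H$.

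If $G$ is virtually solvable, so is $H$. The maximal subgroups of $H$ then have finite index and thus belong to $\mathcal C_G$, which gives $(*)$. Otherwise $G$ has uncountably many maximal subgroups, so one of them is not finitely generated. It is inconclusive for $G$ and, by maximality, is trapped by no member of $\mathcal C_G$.

Finally, finite classes are in *resSupQ*. If $G$ is infinite, take $g\in G$ of infinite order. A subgroup not containing $g$ contains $g^p$ for at most one prime $p$. So the condition in Theorem 3(c) fails for $\langle g\rangle$. □

## 4 Learning without extra queries

Condition $(*)$ quantifies over infinite sets of words. We now show that a quantifier of this kind cannot be avoided, even if frugal use of extra queries is permitted.

A *list* is a finite sequence $s=(\sigma_1,\dots,\sigma_k)$ of elements of $\mathbb N^*$. We write $s\cdot\sigma$ for the list obtained by appending $\sigma$. Number the lists, and also the elements of $\mathbb N^*$, by recursive bijections onto $\mathbb N$, both denoted by $c$. Put
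$$[s,\rho]=a^{c(s)}\,b\,a^{c(\rho)},\qquad U_s=\{[s,\rho]\mid\rho\in\mathbb N^*\}=a^{c(s)}ba^*.$$
The *blocks* $U_s$ are pairwise disjoint. Define
$$L_{()}=\Sigma^*,\qquad L_{s\cdot\sigma}=L_s\setminus\{[s,\rho]\mid\rho\not\preceq\sigma\}.$$
All these languages are regular. For any lists $s$ and $t$,
$$
L_t\cap U_s=\begin{cases}\{[s,\rho]\mid\rho\preceq\tau\}&\text{if $t$ begins with $s\cdot\tau$,}\\ U_s&\text{if $s$ is not a proper initial segment of $t$.}\end{cases}\tag{1}
$$
For a recursive tree $T$, let $\mathcal N_T$ consist of all $L_s$ such that every entry of $s$ lies in $T$. An indexing of $\mathcal N_T$ can be computed from a program for $T$.

**Theorem 6** *Let $T$ be a recursive tree.*

*(a) $\mathcal N_T\in \mathit{xSupQ}$.*

*(b) If $T$ is well-founded, then $\mathcal N_T\in \mathit{SupQ}$.*

*(c) If $T$ is not well-founded, then no frugal learner learns $\mathcal N_T$. This holds even for non-computable learners that may query arbitrary languages.*

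*Proof.* In (a) and (b), let $L_t$ be the target. The learner maintains an initial segment $s$ of $t$, starting with the empty list. If $s\ne t$, let $\tau$ denote the next entry of $t$. Note that $L_t\subseteq L_s$.

(a) A query for $\Sigma^*\setminus\{w\}$ reveals whether $w\in L_t$. By (1), $s=t$ iff both $[s,(0)]$ and $[s,(1)]$ belong to $L_t$. In that case the learner halts with $L_s$. Otherwise it searches for some $\sigma\in T$ with $[s,\sigma]\in L_t$ and $L_t\subseteq L_{s\cdot\sigma}$. These conditions say $\sigma\preceq\tau$ and $\tau\preceq\sigma$, respectively. So the learner finds $\tau$ and continues with $s\cdot\tau$.

(b) The learner also maintains a node $\rho\in T$, initially $\varepsilon$, such that $\rho\preceq\tau$ whenever $s\ne t$. It queries $L_{s\cdot\rho}$.

*Case 1.* The answer is 'yes'. By (1), $s\neq t$ and $\tau\preceq\rho$, so $\tau=\rho$. The learner continues with the list $s\cdot\rho$ and the node $\varepsilon$.

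*Case 2.* The answer is 'no'. The counterexample has the form $[s,\rho']$ with $\rho'\not\preceq\rho$. If $\rho'\in T$ and $\rho\prec\rho'$, the learner continues with $s$ and $\rho'$. Otherwise it halts with $L_s$. To justify this, suppose $s\ne t$. Then $\rho'\preceq\tau$ by (1), and hence $\rho'\in T$ and $\rho\prec\rho'$. So the invariant is preserved, and the learner halts only if $s=t$.

Case 1 occurs at most once for each entry of $t$. While $s$ is fixed, $\rho$ moves along a path of $T$. As $T$ is well-founded, the learner halts.

(c) Let $f_0\prec f_1\prec\cdots$ be the nodes of an infinite path of $T$, and let $M$ learn $\mathcal N_T$. We construct a scenario in phases. Each phase starts with a finite scenario and a language $L_s\in\mathcal N_T$ such that

> the scenario is truthful for $L_s$, and none of its counterexamples lies in $U_s$.

Initially, both the scenario and $s$ are empty. In a phase, consider the ascending union
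$$Y=\bigcup_{n\in\mathbb N}L_{s\cdot f_n}=(L_s\setminus U_s)\cup\{[s,f_n]\mid n\in\mathbb N\}.$$
It is inconclusive for $L_s$ and contains all counterexamples given so far. As long as no query traps $Y$, answer truthfully for $L_s$ with counterexamples from $Y$.

At any time, the scenario is also truthful for $L_{s\cdot f_n}$ for all large $n$. So $M$ cannot halt. Since $M$ learns $L_s$, it must eventually query some $Q$ with $Y\subseteq Q$ and $L_s\not\subseteq Q$.

This is an extra query. Indeed, $Q\cap U_s$ is infinite. If $Q$ belonged to $\mathcal N_T$, then (1) would give $U_s\subseteq Q$, and hence $L_s=Y\cup U_s\subseteq Q$.

Answer 'yes'. Choose $n$ so large that all counterexamples given so far lie in $L_{s\cdot f_n}$ and none of them lies in $U_{s\cdot f_n}$. Since $L_{s\cdot f_n}\subseteq Y\subseteq Q$, the extended scenario is truthful for $L_{s\cdot f_n}$. Start the next phase with this language.

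The resulting scenario is admissible and contains an extra query in every phase. So $M$ is not frugal. □

Our main lower bound follows.

**Theorem 7** *(a) Every learning type $\mathcal I$ with $\mathit{SupQ}\subseteq\mathcal I\subseteq \mathit{fxSupQ}$ is $\Pi^1_1$-hard.*

*(b) SupQ and SubQ are $\Pi^1_1$-complete.*

*Proof.* (a) By Theorem 6, $\mathcal N_{T_e}\in\mathcal I$ iff $T_e$ is well-founded. Apply Proposition 2.

(b) A program lies in the index set of *SupQ* iff it computes an indexing $(L_i)_{i\in\mathbb N}$ and there are programs for an indexing of the same class and for a learner with the following property. For all $i$ and all functions $g$ from query histories to answers, if $g$ is truthful for $L_i$, then the learner halts against $g$ with a correct hypothesis.

Apart from the universal quantifier over $g$, this statement is arithmetical. Since $\Pi^1_1$ is closed under number quantifiers, the index set is $\Pi^1_1$. Hardness follows from (a), and the claim for *SubQ* follows from Proposition 1(b). □

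Thus no arithmetical condition, and not even a $\Sigma^1_1$ condition, is both necessary for learning without extra queries and sufficient for learning with frugal use of them.

All remaining types in [15] are arithmetical. For membership queries and restricted queries, the target determines the scenario, so the function quantifier is not needed. The equalities in [15] extend this to extra queries, equivalence queries, conservative inference, and the two types of learning from informant. Finite learning and learning in the limit from text have arithmetical characterizations by families of finite sets, see [1, 23].

We next turn to classes with a finite description. Let $A$ be a nondeterministic finite automaton with two one-way input tapes, and let $I$ be a non-empty regular set of indices. They define the *rational family* of the languages
$$L_u=\{w\in\Sigma^*\mid A\text{ accepts }(u,w)\},\qquad u\in I.$$
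This is an indexable class of regular languages. The family is *automatic* if $A$ reads both tapes synchronously, the shorter word being padded with a symbol $\#$.

Coding trees by machine runs is a standard source of high undecidability, see [9] and, for two-tape automata on infinite words, [6]. Infinite words as indices of languages appear in [12]. Both ideas are used below.

**Theorem 8** *(a) It is $\Pi^1_1$-complete to decide whether a given rational family belongs to SupQ.*

*(b) It is decidable whether a given automatic family belongs to SupQ.*

*Proof.* (a) The problem is in $\Pi^1_1$ by Theorem 7(b). For hardness, we construct a rational family effectively from $T=T_e$.

First, we replace $T$ by a tree that two heads can check. Consider register machines with labeled instructions of four kinds:

- increment a register and jump;
- test a register for zero, decrement it if it is positive, and jump according to the test;
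- load an arbitrary number into a register and jump;
- halt.

Program such a machine, with $m$ registers, to guess the entries of a sequence one by one. After each guess it tests whether the sequence is in $T$, and it halts if not. Write a configuration as $m+1$ numbers, the label first, and write a run as the concatenation of its configurations. Let $R$ be the tree of all finite initial segments of runs. Then $R$ is well-founded iff $T$ is.

Code $\sigma=(n_1,\dots,n_k)$ by $\langle\sigma\rangle=a^{n_1}b\cdots a^{n_k}b$. We have $\sigma\notin R$ iff some entry is *faulty*, meaning that it deviates from the initial configuration or is not permitted by the preceding configuration. To check the latter, one needs only the preceding label and either a zero test or a comparison, up to $\pm1$, with the old value of the same register. Hence a finite automaton with heads on two copies of $\langle\sigma\rangle$ can guess a faulty entry and verify the fault. It moves both heads to the preceding configuration and then lets the second head run $m+1$ entries ahead.

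Second, we define the family. Call a word *valid* if it has the form $\langle\sigma\rangle a^n$ with $\sigma\in R$ and $n\ge0$. Prefixes of valid words are valid. For $\xi\in\{a,b\}^\omega$, let $B(\xi)$ consist of the prefixes of $\xi$ up to and including the first invalid one. If there is no invalid prefix, $B(\xi)$ contains all prefixes of $\xi$. The words of length at most $n$ in $B(\xi)$ depend only on the first $n$ letters of $\xi$. Moreover,
$$B(\xi)\subseteq B(\eta)\quad\text{implies}\quad B(\xi)=B(\eta).\tag{2}$$
Indeed, if $B(\xi)$ is infinite, then $\xi=\eta$. Otherwise its longest word is also the first invalid prefix of $\eta$.

The family consists of $\Sigma^*$, which gets an index of its own, and of the languages
$$K_u=\Sigma^*\setminus B(ua^\omega),\qquad u\in\{a,b\}^*.$$
To see that it is rational, let the automaton choose between two tests on input $(u,w)$. The first accepts if $w$ is not a prefix of $ua^\omega$. The second runs the fault check, with the leading head on $w$, and accepts if it finds a faulty entry whose closing $b$ is not the last letter of $w$.

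The second test matters only when $w$ is a prefix of $ua^\omega$. Then every prefix of $w$ ending in $b$ is also a prefix of $u$, so the heads do read two copies of the same code. In this case the test accepts iff $w$ has an invalid proper prefix. Thus the automaton accepts $(u,w)$ iff $w\in K_u$.

Third, we apply Theorem 3(b). Each $K_u$ misses the empty word and, by (2), is a minimal member of the family. So all finite subsets of $K_u$ are tell-tales, and $K_u$ has no inconclusive sets. A set $D$ of words of length at most $n$ is a tell-tale for $\Sigma^*$ iff $D\not\subseteq K_u$ for all $u$ of length $n$. Hence tell-tales are decidable, and it remains to check $(*)$ for $\Sigma^*$.

*Case 1.* $R$ has an infinite path. Its code $\xi$ has only valid prefixes and contains infinitely many $b$'s. Let $X=\Sigma^*\setminus B(\xi)$. Each finite subset of $X$ lies in $K_u$ for a long enough prefix $u$ of $\xi$, so $X$ is inconclusive. If $X\subseteq K_u$, then (2) gives $B(ua^\omega)=B(\xi)$, and so $\xi=ua^\omega$. This is impossible, and $(*)$ fails.

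*Case 2.* $R$ is well-founded. Let $X$ be inconclusive for $\Sigma^*$. The sets
$$\{\xi\in\{a,b\}^\omega\mid B(\xi)\cap X\cap\Sigma^{\le n}=\emptyset\},\qquad n\in\mathbb N,$$
are non-empty, closed, and decreasing. By compactness, some $\xi$ satisfies $B(\xi)\cap X=\emptyset$. As $R$ is well-founded, either $B(\xi)$ is finite or $\xi$ contains only finitely many $b$'s. In both cases $B(\xi)=B(ua^\omega)$ for a prefix $u$ of $\xi$. So $K_u$ traps $X$, and $(*)$ holds.

(b) By Büchi's theorem [5], the monadic second-order theory of $(\mathbb N,<)$ is decidable. In this logic one can quantify over finite and infinite words and describe runs of synchronous automata. In particular, it is decidable whether a given finite set is a tell-tale for a given $L_v$. By Theorem 3(b), it suffices to express $(*)$ in this logic. For this we have to replace the quantifier over sets of words by a quantifier over single infinite words.

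Assume that $A$ is deterministic and complete. For $u\in I$, define the infinite word
$$\hat u=(x_0,Z_0)(x_1,Z_1)\cdots$$
as follows. We let $x_0x_1\cdots=u\#^\omega$. The set $Z_p$ consists of the states from which $A$ accepts the pair $(u',\varepsilon)$, where $u'$ is $u$ without its first $p$ letters. For $p\ge|u|$, it is the set of accepting states.

For an arbitrary infinite word $\zeta=(x_p,Z_p)_{p\in\mathbb N}$ over this finite alphabet, let $Y(\zeta)$ be the set of all words $w_0\cdots w_{p-1}\in\Sigma^*$ such that reading $(x_0,w_0)\cdots(x_{p-1},w_{p-1})$ takes $A$ into $Z_p$. Then $Y(\hat u)=L_u$. Whether $w\in Y(\zeta)$ depends only on the first $|w|+1$ letters of $\zeta$.

Call $\zeta$ a *limit below* $v\in I$ if each finite prefix of $\zeta$ is a prefix of some $\hat u$ with $L_u\subset L_v$. In that case $Y(\zeta)$ is inconclusive for $L_v$. Conversely, let $X$ be inconclusive for $L_v$, and choose indices $u_n$ with $X\cap\Sigma^{\le n}\subseteq L_{u_n}\subset L_v$. A subsequence of $(\hat u_n)$ converges to some $\zeta$. This $\zeta$ is a limit below $v$, and $X\subseteq Y(\zeta)$. Hence $(*)$ is equivalent to
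$$\forall v\in I\ \forall\zeta\ \bigl[\,\zeta\text{ is a limit below }v\ \to\ \exists q\in I\ \bigl(Y(\zeta)\subseteq L_q\wedge L_v\not\subseteq L_q\bigr)\bigr].$$
The relations $w\in L_u$ and $w\in Y(\zeta)$ are effectively definable in Büchi's logic. So is the relation $\zeta=\hat u$, because for $p<|u|$ the set $Z_p$ is determined by $x_p$ and $Z_{p+1}$. The displayed sentence can therefore be constructed and decided. □

It remains to measure how many counterexamples the original model may require. Let $\alpha$ be a recursive ordinal. We define $\mathit{SupQ}_\alpha$ like *SupQ*, except that the learner chooses for each query whether it is restricted, and keeps a counter in some recursive well-ordering of type $\alpha+1$. The counter starts at $\alpha$ and never increases. It has to be lowered after each counterexample received. When it is $0$, only restricted queries are allowed.

Thus $\mathit{SupQ}_0=\mathit{resSupQ}$, and $\mathit{SupQ}_\beta\subseteq \mathit{SupQ}_\alpha\subseteq \mathit{SupQ}$ for $\beta\le\alpha$. The number of restricted queries is not limited.

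**Theorem 9** *(a) For each recursive ordinal $\alpha$, some class of regular languages belongs to $\mathit{SupQ}_\alpha$ but to no $\mathit{SupQ}_\beta$ with $\beta<\alpha$.*

*(b) Some class of regular languages belongs to SupQ but to no $\mathit{SupQ}_\alpha$.*

*Proof.* (a) Identify the ordinals up to $\alpha$ with the elements of a recursive well-ordering. Let $T$ be the recursive tree of all sequences of coded pairs $(\gamma_1,n_1),\dots,(\gamma_k,n_k)$ with $\alpha>\gamma_1>\dots>\gamma_k$ and $n_1,\dots,n_k\in\mathbb N$. Give such a node the label $r=\gamma_k$, and put $r(\varepsilon)=\alpha$. Each node $\rho$ has infinitely many children of each label below $r(\rho)$.

Write $L_\sigma$ for $L_{()\cdot\sigma}$ and $[\rho]$ for $[(),\rho]$. Consider the class consisting of $\Sigma^*$ and all $L_\sigma$ with $\sigma\in T$. Note that $L_\tau\subseteq L_\sigma$ iff $\tau\preceq\sigma$.

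First, this class is in $\mathit{SupQ}_\alpha$. Use the learner from Theorem 6(b) with $s=()$ and counter $r(\rho)$, and let it halt with $L_\rho$ on the answer 'yes'. A counterexample either leads to a node with a smaller label or identifies $\Sigma^*$, in which case the counter is set to $0$. If $r(\rho)=0$, then $\rho$ is a leaf. Only $L_\rho$ and $\Sigma^*$ remain possible, and a restricted query decides between them.

Second, suppose that $M$ learns the class with a counter starting at $\beta<\alpha$. We answer truthfully for $\Sigma^*$. We maintain a node $\rho$, initially $\varepsilon$, such that all counterexamples lie in $L_\rho$ and the counter is below $r(\rho)$.

If $M$ asks an unrestricted query for $L_\sigma$ while its counter is $\gamma$, choose a child $\rho'$ of $\rho$ with $r(\rho')=\gamma$ and $\rho'\not\preceq\sigma$. Return $[\rho']$ and replace $\rho$ by $\rho'$. The counter drops below $\gamma$, so the invariant is preserved.

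When $M$ halts, $r(\rho)>0$. So $\rho$ has a child $\tau$ that is not a prefix of any $\sigma$ for which $L_\sigma$ was queried. The scenario is truthful for both $\Sigma^*$ and $L_\tau$, a contradiction.

(b) Let $T$ consist of all sequences of length at most $1$. By Theorem 6(b), $\mathcal N_T\in \mathit{SupQ}$. Let $M$ learn $\mathcal N_T$ with restricted and unrestricted queries from the class. It suffices to construct an admissible scenario with infinitely many counterexamples, since no ordinal counter can be lowered infinitely often.

As in the proof of Theorem 6(c), each phase starts with a finite scenario that is truthful for some $L_s$ and has no counterexample in $U_s$. Write $s_n=s\cdot(n)$. By (1), a member of $\mathcal N_T$ that contains two of the languages $L_{s_n}$ contains $U_s$, and hence contains $L_s$. So each query answered 'no' contains at most one $L_{s_n}$. Consequently, every scenario of the above kind is truthful for almost all $L_{s_n}$.

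Continue truthfully for $L_s$ as long as no counterexample is due. By the preceding remark, $M$ cannot halt. So it eventually asks an unrestricted query $Q$ with $L_s\not\subseteq Q$. For almost all $n$, the following hold:

- the scenario so far is truthful for $L_{s_n}$;
- $L_{s_n}\not\subseteq Q$;
- the block $U_{s_n}$ is contained in $Q$ and contains no earlier counterexample.

Fix such an $n$ and return a word of $L_{s_n}\setminus Q$. This word is not in $U_{s_n}$, so the next phase can start with $L_{s_n}$. Each phase contributes one counterexample. □

## 5 Summary

The three superset query models of [15] are part of the chain
$$
\begin{aligned}
\mathit{resSupQ}=\mathit{SupQ}_0&\subset \mathit{SupQ}_1\subset\dots\subset \mathit{SupQ}_\omega\subset\dots\subset\bigcup_{\alpha\text{ recursive}}\mathit{SupQ}_\alpha\\
&\subset \mathit{SupQ}\subset \mathit{fxSupQ}\subset \mathit{xSupQ}=\mathit{ConsvTxt}.
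\end{aligned}
$$
The inclusions up to *SupQ* are proper by Theorem 9, and the last inclusion is proper by Theorem 6. The class in [15, Theorem 7(a)] is learned with a single extra query, so it separates *SupQ* from *fxSupQ*.

The complexity of deciding learnability is as follows.

| Learning type | Class given by | Complexity |
|---|---|---|
| *resSupQ*, *xSupQ* | an indexing | arithmetical |
| *SupQ*, *SubQ* | an indexing | $\Pi^1_1$-complete |
| any type between *SupQ* and *fxSupQ* | an indexing | $\Pi^1_1$-hard |
| *SupQ* | a two-tape automaton | $\Pi^1_1$-complete |
| *SupQ* | a synchronous two-tape automaton | decidable |

An arithmetical characterization is thus available if counterexamples are dropped, or if extra queries are admitted without limit. It is impossible for the original model and for every extension of it by frugal use of extra queries.

## References

[1] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control* 45:117–135, 1980.

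[2] D. Angluin. Inference of reversible languages. *Journal of the ACM* 29:741–765, 1982.

[3] D. Angluin. Queries and concept learning. *Machine Learning* 2:319–342, 1988.

[4] A. A. Beros. Learning theory in the arithmetic hierarchy. *Journal of Symbolic Logic* 79:908–927, 2014.

[5] J. R. Büchi. On a decision method in restricted second order arithmetic. In: *Logic, Methodology and Philosophy of Science*, 1–11, Stanford University Press, 1962.

[6] O. Finkel. Highly undecidable problems for infinite computations. *RAIRO Theoretical Informatics and Applications* 43:339–364, 2009.

[7] R. Freivalds, C. H. Smith. On the role of procrastination in machine learning. *Information and Computation* 107:237–271, 1993.

[8] T. Gelander, Y. Glasner, G. Soifer. Maximal subgroups of countable groups, a survey. arXiv:1909.09361.

[9] D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *Journal of the ACM* 33:224–248, 1986.

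[10] S. Jain, E. Kinber. Learning languages from positive data and a limited number of short counterexamples. *Theoretical Computer Science* 389:190–218, 2007.

[11] S. Jain, S. Lange, S. Zilles. Gold-style and query learning under various constraints on the target class. In: *Proc. 16th Int. Conference on Algorithmic Learning Theory*, Springer-Verlag, 2005.

[12] S. Jain, Q. Luo, P. Semukhin, F. Stephan. Uncountable automatic classes and learning. *Theoretical Computer Science* 412:1805–1820, 2011.

[13] S. Jain, Q. Luo, F. Stephan. Learnability of automatic classes. *Journal of Computer and System Sciences* 78:1910–1927, 2012.

[14] S. Jain, E. Martin, F. Stephan. Robust learning of automatic classes of languages. *Journal of Computer and System Sciences* 80:777–795, 2014.

[15] S. Lange, S. Zilles. Formal language identification: Query learning vs. Gold-style learning. *Information Processing Letters* 91:285–292, 2004.

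[16] S. Lange, S. Zilles. Relations between Gold-style learning and query learning. *Information and Computation* 203:211–237, 2005.

[17] G. A. Margulis, G. A. Soifer. Maximal subgroups of infinite index in finitely generated linear groups. *Journal of Algebra* 69:1–23, 1981.

[18] T. Motoki, T. Shinohara, K. Wright. The correct definition of finite elasticity: Corrigendum to identification of unions. In: *Proc. 4th Annual Workshop on Computational Learning Theory*, 375, Morgan Kaufmann, 1991.

[19] H. Rogers. *Theory of Recursive Functions and Effective Computability*, MIT Press, 1987.

[20] F. Stephan, Y. Ventsov. Learning algebraic structures from text. *Theoretical Computer Science* 268:221–273, 2001.

[21] B. A. F. Wehrfritz. *Infinite Linear Groups*, Springer-Verlag, 1973.

[22] K. Wright. Identification of unions of languages drawn from an identifiable class. In: *Proc. 2nd Annual Workshop on Computational Learning Theory*, 328–333, Morgan Kaufmann, 1989.

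[23] T. Zeugmann, S. Lange. A guided tour across the boundaries of learning recursive languages. In: *Algorithmic Learning for Knowledge-Based Systems*, LNAI 961, 190–258, Springer-Verlag, 1995.
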